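# A Short Pathwise Convergence Proof for Distributed Resource Allocation with Noisy Communication and Computation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cheng and Langbort proved an almost sure convergence theorem for a noisy version of the Xiao-Boyd resource allocation algorithm. We give a short, self-contained proof under their hypotheses: smooth, strictly convex, coercive costs, a symmetric weight matrix that is positive definite on zero-sum vectors, Robbins-Monro steps, independent centered noises, and second moment bounds. The proof uses Kolmogorov's criterion for independent sums and one convexity inequality along each sample path. It needs no martingale theory, Taylor expansion, optimality conditions or subsequences. It also shows that, under communication noise, the allocations converge to the optimum for an explicit random amount of resource.

**Keywords:** sensor networks, distributed optimization, resource allocation, stochastic approximation.

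## 1. INTRODUCTION

The algorithm of (Xiao and Boyd, 2006) lets a network of agents divide a fixed resource by exchanging marginal costs with their neighbors. Cheng and Langbort (2011) adapted it to noisy computation and communication by introducing decreasing steps. Their Theorem 4 states that, under the hypotheses recalled below, the total cost converges almost surely. It also states that, when communication is exact, the cost and the allocation converge almost surely to their optimal values.

This paper gives a simpler proof of that theorem. The accumulated noise is a convergent series, so we subtract its tail from the state. What remains moves in a fixed hyperplane. By convexity, its distance to the optimum on that hyperplane eventually decreases at every step that ends outside a given ball. It therefore enters the ball and stays there. The same argument covers both kinds of noise.

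Section 2 records two elementary facts, and Section 3 recalls the algorithm. Section 4 states and proves the theorem. Section 5 compares the proof with the usual one and removes a hypothesis. Section 6 concludes.

### 1.1 Problem Formulation

There are $n\ge2$ agents on a connected network. Agent $i$ holds an amount $x_i\in\mathbb R$ at cost $f_i(x_i)$. Write $'$ for transposition, $\mathbf 1$ for the vector of ones, and $|\cdot|$ for the Euclidean norm. The problem is

$$\min_x\ F(x)=\sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad \mathbf 1'x=c. \tag{1}$$

At time $k=0,1,\dots$, agent $i$ computes its marginal cost with an error $v_{m_i}(k)$, and the link from $j$ to $i$ adds an error $v_{c_{j\to i}}(k)$. We keep the assumptions of (Cheng and Langbort, 2011).

**Assumption 1.** Each of the processes $v_{m_i}$ and $v_{c_{j\to i}}$ is i.i.d. with mean zero, and these processes are independent of one another.

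**Assumption 2.** Each $f_i$ is non-negative, strictly convex, coercive and twice continuously differentiable, with $f_i''\le u_i$ for some constant $u_i$.

### 1.2 Previous Work

The original proof uses the quasi-martingale convergence theorem (Métivier, 1982). The shortest alternative we know is the standard one based on the almost-supermartingale theorem of (Robbins and Siegmund, 1971), outlined in Section 5.1. Supermartingale arguments also underlie (Bertsekas and Tsitsiklis, 2000) and recent work such as (Nguyen et al., 2026).

Our ingredients have classical precedents.

- Reducing stochastic approximation to a deterministic statement about sample paths appears in (Derman and Sacks, 1959) and (Kushner and Clark, 1978), and in elementary form in (Kulkarni and Horn, 1996). Absorbing a convergent noise series into the state is a familiar device in that literature.
- Showing that the iterates enter a neighborhood of the optimum and cannot leave is standard for subgradient methods (Shor, 1985; Correa and Lemaréchal, 1993).
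- Expanding a squared distance around the new iterate is customary for proximal methods (Güler, 1991).
- The norm of Section 2 expresses the known equivalence between weighted gradient descent and ordinary gradient descent in other coordinates; see Proposition 2.6 of (Qin and Pu, 2025).

Our contribution is to combine these ideas in inequality (10). It compares each iterate with a point tending to the optimum, chosen so that no error term remains.

A random limit caused by link noise is known for consensus algorithms (Kar and Moura, 2009). Ding et al. (2021) observe that disturbances keep the weighted gradient method from the true optimum. Yi et al. (2015) reach that optimum with a different algorithm, analyzed by the ODE method.

## 2. PRELIMINARIES

The function $F$ is continuous, coercive and strictly convex. It therefore has exactly one minimizer $x^*(b)$ on each hyperplane $\mathbf 1'x=b$. The solution of (1) is $x^*=x^*(c)$, with value $F^*=F(x^*)$.

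The network is represented by a weight matrix $W=[w_{ij}]$ satisfying

$$W'=W,\qquad W\mathbf 1=0,\qquad \lambda_m>0, \tag{2}$$

where $\lambda_m$ is the second smallest eigenvalue of $W$. Thus $W$ is positive semidefinite, its range is $H=\{z:\mathbf 1'z=0\}$, and it is invertible on $H$. Let $W^{-1}$ denote the inverse on $H$, and equip $H$ with the norm $\|z\|=(z'W^{-1}z)^{1/2}$. Expanding the square gives

$$\|z+Wg\|^2=\|z\|^2+2g'z+g'Wg\qquad(z\in H,\ g\in\mathbb R^n). \tag{3}$$

## 3. ALGORITHM

Let $v_m(k)$ have entries $v_{m_i}(k)$. Let $v_c(k)$ have entries $v_{c_i}(k)=\sum_j w_{ij}v_{c_{j\to i}}(k)$, where $j$ ranges over the neighbors of $i$. Put

$$g(k)=\nabla F(x(k)),\qquad r(k)=g(k)+v_m(k).$$

Starting from a deterministic $x(0)$ with $\mathbf 1'x(0)=c$, the algorithm of Cheng and Langbort is

$$x(k+1)=x(k)-\gamma(k)\big(Wr(k)+v_c(k)\big), \tag{4}$$

with deterministic steps satisfying

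$$\gamma(k)>0,\qquad \sum_k\gamma(k)=\infty,\qquad \sum_k\gamma(k)^2<\infty. \tag{5}$$

## 4. PROPERTIES

### 4.1 Noise Effects

In terms of the total noise $\xi(k)=Wv_m(k)+v_c(k)$, the update is

$$x(k+1)=x(k)-\gamma(k)Wg(k)-\gamma(k)\xi(k).$$

Since $\mathbf 1'W=0$, only communication noise changes the total resource $\mathbf 1'x(k)$. The amount left in the limit, if the series converges, is

$$\hat c=c-\sum_{k\ge0}\gamma(k)\,\mathbf 1'v_c(k). \tag{6}$$

### 4.2 Convergence Analysis

We need Kolmogorov's criterion (Durrett, 2019, Section 2.5). Its classical proof is included for completeness.

**Lemma 3.** *If $X(k)$ are independent centered random vectors with $\sum_k\mathbb E|X(k)|^2<\infty$, then $\sum_kX(k)$ converges almost surely.*

*Proof.* Fix $m$ and $\epsilon>0$. Let $S(k)=X(m)+\dots+X(k)$, and let $A_k$ be the event that $k$ is the first index with $|S(k)|>\epsilon$. For $N\ge k$, the vector $S(N)-S(k)$ is centered and independent of $I_{A_k}S(k)$, so $\mathbb E\{I_{A_k}|S(N)|^2\}\ge\epsilon^2P(A_k)$. Summing over $k\le N$ and letting $N\to\infty$ gives

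$$\epsilon^2P\Big(\sup_{k\ge m}|S(k)|>\epsilon\Big)\le\sum_{k\ge m}\mathbb E|X(k)|^2 .$$

The right side tends to zero as $m\to\infty$, so the partial sums are almost surely Cauchy. $\square$

The next theorem contains Theorem 4 of (Cheng and Langbort, 2011). That theorem also assumes bounds on the mean and variance of $r_i(k)$, which follow from (7).

**Theorem 4.** *Consider algorithm (4) under Assumptions 1 and 2 and conditions (2) and (5). Suppose there are constants $\alpha,\beta$ such that*

$$\mathbb E\{r_i(k)^2\}\le\alpha,\qquad \operatorname{Var}(v_{c_i}(k))\le\beta\qquad\text{for all } i,k. \tag{7}$$

*Then, almost surely, the series (6) converges and $x(k)\to x^*(\hat c)$. In particular, $F(x(k))$ converges almost surely to the random variable $F_\infty=F(x^*(\hat c))$. If there is no communication noise, then $F_\infty=F^*$ and $x(k)\to x^*$ almost surely.*

*Proof.* **Step 1: Subtract the noise.** Since $x(0)$ is deterministic, $\operatorname{Var}(v_{m_i}(k))=\operatorname{Var}(r_i(0))\le\alpha$. So the vectors $\xi(k)$ are independent and centered, with bounded second moments, and Lemma 3 applies to $\gamma(k)\xi(k)$. Also, (4), (5) and (7) give $\mathbb E\sum_k|x(k+1)-x(k)|^2<\infty$. Hence, almost surely,

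$$T(k):=\sum_{j\ge k}\gamma(j)\xi(j)\to0\qquad\text{and}\qquad x(k+1)-x(k)\to0. \tag{8}$$

Fix such an outcome; the rest of the proof is deterministic. The series (6) converges, with $\hat c=c-\mathbf 1'T(0)$. Put

$$\hat x=x^*(\hat c),\qquad z(k)=x(k)-\hat x-T(k).$$

Then $z(0)\in H$ and

$$z(k+1)=z(k)-\gamma(k)Wg(k), \tag{9}$$

so $z(k)\in H$ for all $k$. It suffices to show that $z(k)\to0$.

**Step 2: Use convexity.** By (8),

$$p(k):=x(k)-z(k+1)=\hat x+T(k+1)+x(k)-x(k+1)\ \longrightarrow\ \hat x .$$

Apply (3) to $z(k)=z(k+1)+\gamma(k)Wg(k)$ and drop the last, non-negative term. Then use the fact that $F$ lies above its tangent plane at $x(k)=p(k)+z(k+1)$. This gives

$$\begin{aligned}\|z(k)\|^2-\|z(k+1)\|^2&\ge2\gamma(k)\,g(k)'z(k+1)\\&\ge2\gamma(k)\big[F(p(k)+z(k+1))-F(p(k))\big].\end{aligned} \tag{10}$$

**Step 3: Trap the iterates.** Fix $\epsilon>0$. Since $\hat x$ is the unique minimizer of $F$ on $\hat x+H$, the function $F(\hat x+z)-F(\hat x)$ has a positive minimum $2\delta$ on the compact sphere $\{z\in H:\|z\|=\epsilon\}$. Since $p(k)\to\hat x$ and $F$ is uniformly continuous on compact sets, there is a $K$ such that

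$$F(p(k)+z)-F(p(k))\ge\delta$$

on this sphere for all $k\ge K$. By convexity along rays from $p(k)$, the same bound holds for all $z\in H$ with $\|z\|\ge\epsilon$. So (10) gives, for $k\ge K$,

$$\|z(k+1)\|\ge\epsilon\quad\Longrightarrow\quad\|z(k+1)\|^2\le\|z(k)\|^2-2\delta\gamma(k). \tag{11}$$

As $\sum_k\gamma(k)=\infty$, the premise of (11) cannot hold for every $k\ge K$. Thus $z(k)$ enters the ball $\|z\|<\epsilon$ after time $K$. It never leaves, since by (11) a step that ends outside the ball decreases the norm.

Hence $z(k)\to0$, so $x(k)\to\hat x$ and $F(x(k))\to F(\hat x)$. Without communication noise, $\hat c=c$ and $\hat x=x^*$. $\square$

Cheng and Langbort remark that $r(k)$ may be a more general estimate whose conditional mean, given the past, is $g(k)$. The proof covers this case too. The noise $\xi(k)=W(r(k)-g(k))+v_c(k)$ is then a martingale difference, and $\mathbb E|r(k)-g(k)|^2\le n\alpha$ by (7). The proof of Lemma 3 still applies, because it uses only the orthogonality of later terms to square-integrable functions of the past.

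## 5. DISCUSSION

### 5.1 Comparison with the Supermartingale Proof

The standard proof, which streamlines the original one, has five stages:

1. Bound $F(x(k+1))$ by a second-order Taylor expansion.
2. Take conditional expectations and estimate the noise terms.
3. Apply the Robbins-Siegmund theorem, which rests on supermartingale convergence, to obtain the convergence of $F(x(k))$ and of $\sum_k\gamma(k)g(k)'Wg(k)$.
4. With exact communication, extract a convergent subsequence along which $Wg(k)\to0$, and identify its limit by the KKT conditions.
5. Pass from the subsequence to the whole sequence.

That proof is brief only when the theorem in stage 3 is taken as given, and that theorem is what supplies convergence. Here convergence comes from (10) and (11). The only probabilistic limit theorem is Lemma 3, which is proved above and is applied to a series that does not involve the costs or the iterates. Some result of this kind is unavoidable for our conclusion, since convergence of $x(k)$ implies convergence of (6).

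Our proof also uses fewer hypotheses. It needs only that $F$ be differentiable, strictly convex and coercive. It does not use second derivatives, separability, or the monotonicity of the steps assumed in the original paper.

### 5.2 Removing the Bound on the Iterates

The first bound in (7) concerns the unknown trajectory. It can be exchanged for the bound $f_i''\le u_i$, which we have not yet used.

**Proposition 5.** *Under Assumptions 1 and 2 and conditions (2) and (5), the conclusions of Theorem 4 hold for algorithm (4) whenever the noises $v_{m_i}$ and $v_{c_i}$ have finite variance.*

*Proof.* Lemma 3 still gives $T(k)\to0$ almost surely. Define $\hat x$ and $z(k)$ as before, so that (9) holds. Let $u=\max_iu_i$, let $\Lambda$ be the largest eigenvalue of $W$, and abbreviate $g=g(k)$ and $\gamma=\gamma(k)$.

The point $y=\hat x+z(k+1)$ satisfies $y-x(k)=-T(k)-\gamma Wg$. Expanding at $x(k)$, bound $F(y)$ above by Taylor's theorem and $F(\hat x)$ below by convexity. This gives

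$$\begin{aligned}F(y)-F(\hat x)&\le g'z(k+1)+\tfrac u2|T(k)+\gamma Wg|^2\\&\le g'z(k+1)+u|T(k)|^2+u\Lambda\gamma^2g'Wg.\end{aligned}$$

Now apply (3), keeping its last term. Once $2u\Lambda\gamma\le1$,

$$\begin{aligned}\|z(k)\|^2-\|z(k+1)\|^2&=2\gamma\,g'z(k+1)+\gamma^2g'Wg\\&\ge2\gamma\big[F(y)-F(\hat x)-u|T(k)|^2\big].\end{aligned}$$

Take $\epsilon$ and $\delta$ as in Step 3. If $\|z(k+1)\|\ge\epsilon$, then $F(y)-F(\hat x)\ge2\delta$ by convexity. Moreover, $u|T(k)|^2\le\delta$ for large $k$. So (11) holds for large $k$, and the proof ends as before. $\square$

## 6. CONCLUSION

We proved the convergence theorem of Cheng and Langbort, under its original hypotheses, from Kolmogorov's criterion and one convexity inequality. The proof also describes the effect of each noise. Computation noise leaves the limit unchanged. Communication noise replaces the resource $c$ by $\hat c$, and the algorithm allocates that amount optimally. The argument gives no rate of convergence.
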